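# HOW MANY FRAMES DOES ANALYSIS BASED IMAGE RESTORATION NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Osher and Shen applied split Bregman iterations to analysis based restoration models with one frame, and with two frames for cartoon and texture. We bound how far such models can be improved by changing or adding frames. The test images are the atoms of a random tight frame with $m$ atoms in $\mathbb R^n$, where $2n\le m\le\rho n$ and $\rho$ is fixed. All results hold with high probability. The synthesis model denoises every atom with mean squared error $O(\sigma^2\log n)$, where $\sigma$ is the noise level. For fixed $\varepsilon>0$, every analysis model with at most $m-\varepsilon n$ unknowns has error at least $cn\sigma^2$ on some atom, at every amplitude $h\ge\sigma\sqrt n$. The analysis operator may have any number of rows and may depend on the atoms. Conversely, we construct a model with $m-k$ unknowns and error $O(\sigma^2(k+\log n))$. Thus error $o(n\sigma^2)$ is attainable exactly when the number of unknowns is at least $m-o(n)$. In particular, for each fixed $r$, no $r$ frames can do the work of $r+1$ random orthonormal bases. We prove a similar separation for inpainting from random pixels.

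**Key words.** analysis and synthesis priors, tight frames, cartoon-texture models, lower bounds

**AMS subject classifications.** 94A08, 42C15, 46B06, 90C25

## 1. Introduction

In discrete image restoration one estimates $u\in\mathbb R^n$ from $f=Au+\sigma g$, where $g$ is a standard Gaussian vector. The operator $A$ is the identity in denoising and a coordinate projection in inpainting. The estimate is obtained by balancing the data misfit against a regularizer $J$.

The *synthesis based* approach starts from a matrix $R\in\mathbb R^{n\times m}$, whose columns $a_1,\dots,a_m$ are called atoms, and uses
$$J_R(u)=\min\{\|z\|_1: Rz=u\}.\tag{1.1}$$
The *analysis based* approach uses $\|\mathcal Du\|_1$ for a transform $\mathcal D$. For images with several layers one uses a transform for each layer [7]:
$$J(u)=\min\Big\{\sum_{s=1}^r\mu_s\|\mathcal D_su_s\|_1:\ u_1+\dots+u_r=u\Big\}.\tag{1.2}$$
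We call (1.2) an *$r$-frame regularizer*. The $\mathcal D_s$ may be arbitrary matrices, and the $\mu_s$ arbitrary positive weights.

Cai, Osher and Shen [3] proved convergence of the split Bregman method of [12] with one inner iteration, and applied it to (1.2) with $r=1$ and $r=2$. For $r=2$ they stack the layers, which gives an analysis problem in $2n$ unknowns. They also note that the analysis and synthesis approaches are not interchangeable for redundant systems.

This leaves a question about the models themselves. The frames in (1.2) can be made as redundant as one likes without adding unknowns. Can two well chosen frames then replace three, or replace a given synthesis dictionary?

We answer this for random tight frames $R$ with $2n\le m\le\rho n$. The deciding quantity is the number $N$ of unknowns, which is $rn$ in (1.2) and $m$ in (1.1). We allow every regularizer of the form $\min\{\|\mathcal Dv\|_1:Bv=u\}$ with $v\in\mathbb R^N$, together with its smoothed and isotropic variants. With high probability the following statements hold. The constants depend only on $\rho$ and, where it appears, on $\varepsilon$.

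- **Denoising.** Let $k=m-N\ge1$, and consider the images $ha_i$ with $h\ge\sigma\sqrt n$. The best worst-case mean squared error achievable with $N$ unknowns lies between
$$c\,\sigma^2\Big(\log n+\frac{k}{\log(em/k)}\Big)\quad\text{and}\quad C\sigma^2(\log n+k).\tag{1.3}$$
The noisy data themselves have error $n\sigma^2$.
- **Inpainting.** If $N\le m-\varepsilon n$, some atom needs an expected number $cn/\log^3n$ of random pixels to be recovered with probability $1/2$. For $J_R$, order $\log n$ pixels suffice.
- **Approximation.** If $N\le m-\varepsilon n$, no such regularizer approximates $J_R$ within a factor $c\sqrt n$. This order is optimal.

The systematic comparison of the two approaches goes back to Elad, Milanfar and Rubinstein [6]. Sampling rates for a prescribed analysis operator or dictionary are given in [9, 14]. Lower bounds for particular cosparse signal classes appear in [10], and [19, Appendix A] gives frames for which the two notions of sparsity differ. In the lower bounds proved here, the operator is optimized for the signals and may act on auxiliary unknowns.

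The closest results we know come from convex geometry. For $N=n$, a gap of order $\sqrt n$ between norms can be derived from Kashin's theorem by averaging over the atoms, an argument of the kind used in [8]. Auxiliary unknowns change the problem: when $m=2n$, two frames already represent $J_R$ exactly. Litvak, Rudelson and Tomczak-Jaegermann [13] allow auxiliary unknowns. They show that certain random polytopes, with about $L^2\log L/n$ vertices, are far from all projections of sections of an $L$-dimensional simplex. Our bounds place no limit on the number of penalty terms, locate the threshold at $N=m-o(n)$, and apply to the restoration error.

The proof uses a union bound in the manner of Gluskin [11]. We reduce all regularizers to a small family of quadratic forms by Maurey's sampling method [18] and the sparsification theorem of Batson, Spielman and Srivastava [1]. The underlying idea is that a generic subspace does not lie in a subspace of large codimension spanned by sparse vectors. In exact algebraic form, this idea appears in the work of Paturi and Pudlák [17].

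Section 2 defines the models and the random frames. Section 3 proves the main estimate. Section 4 applies it to denoising, inpainting and models with several frames, and gives the construction behind the upper bound in (1.3).

## 2. Formulation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors.

### 2.1. Regularizers with $N$ unknowns

A *potential* is a nonzero even convex function $\varphi:\mathbb R\to[0,\infty)$ such that $\varphi(0)=0$ and $\varphi(x)/x^2$ is nonincreasing for $x>0$. Examples are $|x|^q$ with $1\le q\le2$, the Huber function, and $\sqrt{x^2+\delta^2}-\delta$. A potential maps $[0,\infty)$ bijectively onto itself. Since $\varphi(x)/x$ is nondecreasing for $x>0$,
$$\min(|x|,x^2)\,\varphi(\theta)\le\varphi(\theta x)\le\max(|x|,x^2)\,\varphi(\theta),\qquad\theta>0.\tag{2.1}$$

A *regularizer with $N$ unknowns* is a function
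$$J(u)=\min\{\Psi(v):v\in\mathbb R^N,\ Bv=u\},\tag{2.2}$$
where $B\in\mathbb R^{n\times N}$ has rank $n$, the function $\Psi$ is convex, and
$$\Psi(v)\le\sum_p\varphi_p\big((\mathcal Dv)_p\big)\le2\Psi(v)\tag{2.3}$$
for some matrix $\mathcal D$ and potentials $\varphi_p$. The number of rows of $\mathcal D$ is arbitrary. If $\Psi(v)=\|\mathcal Dv\|_1$, we call $J$ an *$\ell_1$ regularizer*.

The minimum in (2.2) is attained, because $\Psi$ is constant along $\ker\mathcal D$ and coercive modulo $\ker\mathcal D$. The function $J$ is finite, convex and nonnegative, and $J(0)=0$. The class is preserved by $J\mapsto sJ(t\,\cdot)$ for $s,t>0$.

The Euclidean norm is a multiple of the average of $|\langle\theta,x\rangle|$ over unit vectors $\theta$. Discretizing this average gives, in each dimension, a matrix $K$ such that
$$\tfrac12\|x\|\le\nu(x):=\|Kx\|_1\le\|x\|.\tag{2.4}$$
Hence (2.3) also admits sums of Euclidean norms. The class therefore contains:

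- the $r$-frame regularizers, with $N=rn$;
- isotropic total variation ($N=n$), its infimal convolution with a second order term [5] ($N=2n$), and second order total generalized variation in the plane [2] ($N=3n$);
- the synthesis model and the balanced model [3, (4.15)], with $N$ equal to the number of frame vectors.

For denoising, let
$$\hat u_\tau(f)=\arg\min_w\ \tau J(w)+\tfrac12\|w-f\|^2,\qquad \operatorname{Risk}_\sigma(J,u)=\inf_{\tau>0}\frac{\mathbb E\|\hat u_\tau(u+\sigma g)-u\|^2}{\sigma^2}.$$
The parameter $\tau$ may thus depend on the true image, but not on the noise. Letting $\tau\to0$ shows that the risk is at most $n$.

### 2.2. Random tight frames

Fix $\rho\ge2$ and let $2n\le m\le\rho n$. Throughout, $R$ is drawn in one of two ways.

- *Haar frame:* $R$ is $\sqrt{m/n}$ times the first $n$ rows of a Haar distributed matrix in $SO(m)$.
- *Union of bases:* $n$ divides $m$, and $R=[O_1,\dots,O_{m/n}]$ with independent Haar distributed $O_s\in SO(n)$.

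In both cases $RR^T=(m/n)\,\mathrm{Id}$, so $\|R\|\le\sqrt\rho$. For $I\subset\{1,\dots,m\}$, we write $R_I$ for the submatrix with columns in $I$ and view $\mathbb R^I$ as a subspace of $\mathbb R^m$.

Positive constants $c,C$ depend only on $\rho$, and on $\varepsilon\in(0,1]$ in statements that involve it. We take $n$ large in terms of these parameters. "With high probability" means with probability at least $1-1/n$ over $R$.

We use standard facts about nets, Gaussian concentration, singular values of Gaussian matrices and Sudakov's inequality from [20]. By [15, Theorem 5.17], every function $F$ of $R$ that is $1$-Lipschitz in $\|\cdot\|_F$ satisfies
$$\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-nt^2/48}.\tag{2.5}$$

**Lemma 2.1.** *Let $U\subset\mathbb R^m$ be a fixed subspace of dimension $d\ge1$.*

*(a) For each $\delta\in(0,1)$ there is $c_\delta\in(0,1/2]$ with the following property. If $P$ is a fixed orthogonal projection of rank $s$ in $\mathbb R^n$ and $d\le c_\delta s$, then with probability at least $1-2e^{-c_\delta s}$,*
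$$\big|(n/s)\|PRz\|^2-\|z\|^2\big|\le\delta\|z\|^2\qquad\text{for all }z\in U.$$

*(b) There is $\eta=\eta(\rho,\varepsilon)>0$ such that, if $d\ge(1+\varepsilon/2)n$, then with probability at least $1-e^{-2m}$ all $n$ singular values of $R|_U$ are at least $\eta$.*

*Proof.* (a) For a unit vector $z$, the function $F=\|PRz\|$ is $1$-Lipschitz and $\mathbb EF^2=s/n$. By (2.5), its variance is at most $C/n$. For $s\ge C/\delta^2$, (2.5) then gives
$$\mathbb P\big(|(n/s)F^2-1|>\delta/2\big)\le2e^{-c\delta^2s}.$$
Apply this on a $1/4$-net of the unit sphere of $U$ with at most $9^d$ points.

(b) Fix a unit vector $y\in\mathbb R^n$. Then $x=R^Ty$ is uniform either on the sphere of radius $\sqrt{m/n}$ in $\mathbb R^m$ or on a product of $m/n$ unit spheres. The corresponding ball, or product of balls, contains the unit ball $\mathbb B^m$ and lies in $\sqrt\rho\,\mathbb B^m$.

Multiply the components of $x$ by independent radial factors to obtain a uniform point $x'$ of this body. For fixed $\eta\le1/3$ and large $n$, we have $\|x'-x\|\le\eta\sqrt\rho$ with conditional probability at least $1/2$ given $x$. Since $\mathbb B^d\times\mathbb B^{m-d}\subset\sqrt2\,\mathbb B^m$, comparison of volumes gives
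$$\mathbb P(\|P_Ux\|\le2\eta)\le2\,\mathbb P(\|P_Ux'\|\le3\eta\sqrt\rho)\le2(2\rho)^{m/2}(3\eta)^d.$$
Take the union over $y$ in an $(\eta/\sqrt\rho)$-net with at most $(3\sqrt\rho/\eta)^n$ points. The failure probability is at most $2(2\rho)^{m/2}(9\sqrt\rho)^n(3\eta)^{\varepsilon n/2}$, which is below $e^{-2m}$ for small $\eta$. ∎

We will use two dimensions,
$$d_0=\lfloor c_0n\rfloor\ \text{ with }c_0=c_{1/2},\qquad d_1=n+\lceil\varepsilon n/2\rceil.$$
Allowing $j$ exceptional directions multiplies the exponent of the failure probability by $j$.

**Lemma 2.2.** *Let $d\in\{d_0,d_1\}$. There is $\gamma\in(0,1/6]$, absolute for $d_0$ and depending on $\rho,\varepsilon$ for $d_1$, with the following property. Let $U$ be a fixed $d$-dimensional subspace and $1\le j\le\min(n,d)$. With probability at least $1-2e^{-\gamma^2nj/48}$ there is a subspace $U'\subset U$ such that*
$$\dim U'\ge\min(n,d)-j,\qquad\|Rz\|\ge\gamma\|z\|\quad(z\in U').\tag{2.6}$$

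*Proof.* By Lemma 2.1, the least of the $\min(n,d)$ singular values of $R|_U$ has expectation at least $2\gamma$, for a suitable $\gamma$. Let $F$ be the Euclidean norm of the vector of the $j$ least singular values. By Mirsky's inequality $F$ is $1$-Lipschitz, and $\mathbb EF\ge2\gamma\sqrt j$. By (2.5), $F>\gamma\sqrt j$ with the stated probability. In that case fewer than $j$ singular values are below $\gamma$. ∎

## 3. The main estimate

In this section $J$ is a regularizer with $N$ unknowns, and $I\subset\{1,\dots,m\}$ has $N+k$ elements. The matrix $R'$ has columns $a_i'$, $i\in I$, which satisfy
$$J(a_i')\le1.\tag{3.1}$$
We show that if $R'$ is close to $R_I$ and $k$ is large, then $J$ is small on a ball in a subspace of large dimension.

### 3.1. A quadratic majorant

Call a matrix $S$ with columns indexed by $I$ *admissible* if its rows have the form $\sqrt{\pi_p}\,s_p^T$, where $\pi_p>0$ and
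$$\|s_p\|_1\le m\ \text{ for all }p,\qquad\sum_p\pi_p|s_{pi}|\le2\ \text{ for all }i.\tag{3.2}$$
Since $ss^T\preceq\|s\|_1\operatorname{diag}|s|$, an admissible matrix satisfies $\|S\|^2\le2m$.

**Lemma 3.1.** *There is a matrix $T=S+E$, with $S$ admissible and $\|E\|_F^2\le2m$, such that*
$$J(R'z)\le\tfrac14+2\|Tz\|^2\quad(z\in\mathbb R^I),\qquad\dim(\ker R'\cap\ker T)\ge k.$$

*Proof.* Choose $v_i$ with $Bv_i=a_i'$ and $\Psi(v_i)\le1$, and let $V$ have columns $v_i$. Put
$$\pi_p=\frac1m\sum_{i\in I}\varphi_p\big((\mathcal Dv_i)_p\big).$$
By (2.3), $\sum_p\pi_p\le2$. If $\pi_p=0$, then row $p$ of $\mathcal DV$ vanishes, and we discard it. Otherwise define $\theta_p>0$ by $\varphi_p(\theta_p)=\pi_p$, and write this row as $\theta_px_p^T$. Let $T$ have rows $\sqrt{\pi_p}\,x_p^T$.

Both $T$ and $R'=BV$ vanish on $\ker V$, which has dimension at least $k$. By (2.1) and the inequality $\max(|x|,x^2)\le\frac18+2x^2$,
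$$J(R'z)\le\Psi(Vz)\le\sum_p\varphi_p(\theta_p\langle x_p,z\rangle)\le\tfrac14+2\|Tz\|^2.$$

Write $x_p=s_p+t_p$, where $s_p$ keeps the entries of absolute value at least $1$. The lower bound in (2.1) gives
$$\pi_p\big(|s_{pi}|+t_{pi}^2\big)\le\varphi_p\big((\mathcal Dv_i)_p\big).$$
Summing over $i$ gives the first condition in (3.2), and summing over $p$ gives the second. Summing over both shows that the matrix $E$ with rows $\sqrt{\pi_p}\,t_p^T$ satisfies $\|E\|_F^2\le2m$. ∎

On the range of $R'$, define the positive semidefinite quadratic form
$$q(u)=\min\{2\|Tz\|^2:R'z=u\}.\quad\text{Then}\quad J(u)\le\tfrac14+q(u).\tag{3.3}$$

### 3.2. Counting the majorants

We use the following case of the theorem of [1]. If a positive definite matrix $G$ of order at most $m$ is a nonnegative combination of finitely many matrices $\omega\omega^T$, then some nonnegative combination $G'$ of at most $4m$ of them satisfies $G\preceq G'\preceq9G$.

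Put $\Phi(\ell)=\ell\log(em/\ell)$. This function is increasing on $(0,m]$.

**Lemma 3.2.** *Let $1\le\ell\le m$ be an integer and $\alpha=m/\ell$. There is a family $\mathcal F_\ell$ of at most $e^{40m\Phi(\ell)}$ pairs $(I,H)$, depending only on $m$ and $\ell$, with the following property. For every $I$ and every admissible $S$, some $(I,H)\in\mathcal F_\ell$ satisfies*
$$S^TS+\alpha\,\mathrm{Id}\preceq H\preceq28\,(S^TS+\alpha\,\mathrm{Id}).\tag{3.4}$$

*Proof.* Let $\Omega=\{\omega\in\mathbb Z^I:\|\omega\|_1\le\ell\}$. Then $|\Omega|\le\binom{2m+\ell}{\ell}\le(3em/\ell)^\ell$.

For each $p$, consider the random vector that equals $\operatorname{sign}(s_{pi})e_i$ with probability $|s_{pi}|/m$, and equals $0$ with the remaining probability. Let $\omega_p\in\Omega$ be the sum of $\ell$ independent copies. Then $\alpha\omega_p$ has mean $s_p$ and covariance at most $\alpha\operatorname{diag}|s_p|$. By (3.2), the matrix
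$$G=\alpha\,\mathrm{Id}+\sum_p\pi_p\alpha^2\,\mathbb E\,\omega_p\omega_p^T$$
lies between $S^TS+\alpha\,\mathrm{Id}$ and $S^TS+3\alpha\,\mathrm{Id}$.

The matrix $G$ is a nonnegative combination of the $\omega\omega^T$ with $0\ne\omega\in\Omega$. Sparsify it to $G'$ as above. Each weight in $G'$ is at most $\|G'\|\le27(2m+m)=81m$. Round the weights up to multiples of $1/(4m^3)$, and call the result $H$. Since $\|\omega\|^2\le m^2$, we have $0\preceq H-G'\preceq\mathrm{Id}\preceq\alpha\,\mathrm{Id}$. This proves (3.4).

The number of possible pairs is at most $2^m\big(325m^4(3em/\ell)^\ell\big)^{4m}$. Since $\Phi(\ell)\ge\log(em)$, this is at most $e^{40m\Phi(\ell)}$. ∎

### 3.3. Subspaces on which the regularizer is small

Fix $d\in\{d_0,d_1\}$, take $\gamma$ from Lemma 2.2, and put $\kappa=\gamma^2/(2160\rho)$. For each $(I,H)\in\mathcal F_\ell$ with $|I|\ge d$, fix a $d$-dimensional subspace $U(I,H)\subset\mathbb R^I$ spanned by eigenvectors for the $d$ least eigenvalues of $H$. These subspaces do not depend on $R$.

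Let $\mathcal G_d$ be the following event. For all integers $1\le\ell\le m$ and $1\le j\le\min(n,d)$ with $\Phi(\ell)\le\kappa j$, every subspace $U(I,H)$ with $(I,H)\in\mathcal F_\ell$ contains a subspace $U'$ satisfying (2.6).

For such $\ell$ and $j$ we have $\gamma^2nj/48\ge45m\Phi(\ell)$. Lemmas 2.2 and 3.2 therefore give
$$\mathbb P(\mathcal G_d)\ge1-2m^2e^{-5m}.$$

**Theorem 3.3.** *Assume $\mathcal G_d$ and (3.1). Let $1\le\ell\le m$ and $1\le j\le\min(n,d)$ be integers such that*
$$\Phi(\ell)\le\kappa j,\qquad k>3j+(d-n)_+,\qquad\|R'-R_I\|_F^2\le\gamma^2j/16.$$
*Then the range of $R'$ contains a subspace $X$ with $\dim X\ge\min(n,d)-3j$ on which*
$$q(u)\le\frac{1000\rho}{\gamma^4}\,\frac m\ell\,\|u\|^2.$$

*Proof.* Take $T=S+E$ from Lemma 3.1 and $H$ from Lemma 3.2. Since $N\ge n$, we have $d<|I|$. Let $U=U(I,H)$, and let $U'$ be as in (2.6).

The $(j+1)$st largest singular value of a matrix is at most its Frobenius norm divided by $\sqrt j$. Also $j\ge2\ell$. Hence there is a subspace $Y\subset\mathbb R^I$ of codimension at most $2j$ on which
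$$\|Ez\|^2\le\alpha\|z\|^2,\qquad\|(R'-R_I)z\|\le\tfrac\gamma4\|z\|.\tag{3.5}$$

The space $Y\cap\ker R'\cap\ker T$ has dimension at least $k-2j>j+(d-n)_+$. The orthogonal complement of $U'$ in $U$ has dimension at most $j+(d-n)_+$. So the first space contains a unit vector $z$ orthogonal to the second. Write $z=z_1+z_2$ with $z_1\in U'$ and $z_2\perp U$.

Since $R'z=0$, (3.5) gives $\|Rz\|\le\gamma/4$. Therefore
$$\gamma(1-\|z_2\|)\le\|Rz_1\|\le\tfrac\gamma4+\sqrt\rho\,\|z_2\|,$$
and so $\|z_2\|\ge\gamma/(2\sqrt\rho)$.

Since $Tz=0$, we have $Sz=-Ez$. By (3.4) and (3.5), $z^THz\le56\alpha$. If $\lambda$ is the $(d+1)$st least eigenvalue of $H$, then $z^THz\ge\lambda\|z_2\|^2$. It follows that
$$\lambda\le224\rho\alpha/\gamma^2.$$

Now let $w\in U'\cap Y$. Then $\|Sw\|^2\le w^THw\le\lambda\|w\|^2$. Together with (3.5) and (2.6), this gives
$$\|Tw\|\le\frac{16\sqrt{\rho\alpha}}\gamma\|w\|,\qquad\|R'w\|\ge\frac{3\gamma}4\|w\|.$$
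The subspace $X=R'(U'\cap Y)$ has the required properties. ∎

Put $\psi(k)=k/\log(em/k)$ for $k\ge1$, and $\psi(0)=0$.

**Corollary 3.4.** *There are $c,C>0$ with the following property. Assume $\mathcal G_{d_0}$, (3.1), $\psi(k)\ge C$ and $\|R'-R_I\|_F^2\le ck$. Then $\{J\le1\}$ contains the centered ball of radius $c\sqrt{\psi(k)/n}$ in a subspace of dimension at least $cn$.*

*Proof.* Take $j=\lfloor c_0k/(8\rho)\rfloor$ and $\ell=\lfloor c_1\psi(k)\rfloor$, where $c_1\in(0,1)$ is small. Once $c_1$ is fixed and $C$ is large, both integers are at least half of their unrounded values. For small $c_1$,
$$\Phi(\ell)\le c_1k\big(2+\log(1/c_1)\big)\le\kappa j.$$
Also $k>3j$ and $d_0-3j\ge c_0n/2$. Apply Theorem 3.3 and (3.3). ∎

## 4. Frame based image restoration

In the lower bounds below, one event for $R$ serves all regularizers. The regularizer may therefore be chosen with full knowledge of $R$.

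### 4.1. Image denoising

**Theorem 4.1.** *With high probability the following holds for every regularizer $J$ with $N$ unknowns, every integer $0\le k\le m-N$, every $\sigma>0$ and every $h\ge\sigma\sqrt n$. Among any $N+k$ atoms there is one for which*
$$\operatorname{Risk}_\sigma(J,ha_i)\ge c\,\big(\log n+\psi(k)\big).$$

*Proof.* Assume $\mathcal G_{d_0}$. Assume also the conclusion of Lemma 2.1(a), with $P=\mathrm{Id}$ and $\delta=1/100$, on every coordinate plane. By rescaling, take $\sigma=1$.

Let $|I|=N+k$, and let $\Delta\ge1$ exceed the risk of $ha_i$ for every $i\in I$. Since $n$ is large, it suffices to prove $\Delta\ge c(\log n+\psi(k))$. We may assume $\Delta\le n/100$.

For $i\in I$, choose $\tau_i>0$ so that $\hat u_i=\hat u_{\tau_i}(ha_i+g)=ha_i+w_i$ satisfies $\mathbb E\|w_i\|^2\le\Delta$. The optimality condition is $y_i:=g-w_i\in\tau_i\partial J(\hat u_i)$. With $\zeta_i=\langle y_i,\hat u_i\rangle$, this reads
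$$\tau_iJ(\hat u_i)+\langle y_i,u\rangle\le\tau_iJ(u)+\zeta_i\qquad\text{for all }u.\tag{4.1}$$
Moreover,
$$\mathbb E\zeta_i=\mathbb E\langle g,w_i\rangle-h\,\mathbb E\langle w_i,a_i\rangle-\mathbb E\|w_i\|^2\le\sqrt{n\Delta}+2h\sqrt\Delta\le3h\sqrt\Delta=:t.$$

Let $i_0$ minimize $\tau_i$ over $I$, and define
$$\tilde J(u)=\tau_{i_0}J(hu)/t,\qquad a_i'=\mathbb E\hat u_i/h.$$
Taking $u=0$ in (4.1) and using Jensen's inequality gives $\tilde J(a_i')\le1$. Also $\|a_i'-a_i\|^2\le\Delta/n$, so
$$\|R'-R_I\|_F^2\le\rho\Delta.\tag{4.2}$$

Let $\mathcal K=\{u:\tilde J(u)\le1,\ \|u\|\le2\}$. For $u\in\mathcal K$, apply (4.1) with $i=i_0$ at the point $hu$. This gives $\langle g,u\rangle\le(t+\zeta_{i_0})/h+2\|w_{i_0}\|$. Hence
$$\mathbb E\sup_{u\in\mathcal K}\langle g,u\rangle\le8\sqrt\Delta.\tag{4.3}$$

The set $\mathcal K$ contains the points $a_i'$. There are at least $n$ of them, and their mutual distances are at least $1$. Sudakov's inequality and (4.3) give $\Delta\ge c\log n$.

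It remains to show $\Delta\ge c\psi(k)$. This is clear if $\psi(k)<C$ or $\rho\Delta>ck$, with the constants of Corollary 3.4. Otherwise, by (4.2), the corollary applies to $\tilde J$. Then $\mathcal K$ contains a ball of radius $c\sqrt{\psi(k)/n}$ and dimension at least $cn$. The left side of (4.3) is therefore at least $c\sqrt{\psi(k)}$. ∎

Take $k=\lceil\varepsilon n\rceil$. At any given amplitude $h\ge\sigma\sqrt n$, fewer than $N+\varepsilon n$ atoms then have risk below $cn$. On all the others, the model reduces the noise by at most a constant factor.

### 4.2. A model with fewer unknowns

The next result shows that the deficit $\varepsilon n$ cannot be replaced by $o(n)$. Its last step is the usual bound on the risk by a distance to the subdifferential; see [16]. The bound for $J_R$ is standard and is included for comparison.

**Theorem 4.2.** *With high probability, $\operatorname{Risk}_\sigma(J_R,ha_i)\le C\log n$ for all $i$ and all $h,\sigma>0$. Moreover, for every $1\le k\le m-n$ there is an $\ell_1$ regularizer $J$ with $m-k$ unknowns such that*
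$$\operatorname{Risk}_\sigma(J,ha_i)\le C(k+\log n)\qquad\text{for all }i\text{ and all }h,\sigma>0.$$

*Proof.* Let $b=\lceil400(k+6\log m)\rceil$. If $4b>c_{1/100}\,n$, the trivial bound $n$ suffices. Otherwise, partition $\{1,\dots,m\}$ into $M\ge2$ blocks with sizes between $b$ and $2b$. A subscript $p$ denotes restriction to block $p$. By Lemma 2.1(a), with high probability, for all these $k$ and all $p\ne p'$,
$$\big\|[R_p,R_{p'}]^T[R_p,R_{p'}]-\mathrm{Id}\big\|\le1/100.\tag{4.4}$$

*Construction.* Let $W\in\mathbb R^{m\times k}$ have independent standard Gaussian columns in $\ker R$. The columns of its row block $W_p$ have covariance $\mathrm{Id}-(n/m)R_p^TR_p$, whose eigenvalues lie in $[0.495,1]$.

The singular values of a standard Gaussian $b'\times k$ matrix differ from $\sqrt{b'}$ by at most $\sqrt k+t$, with probability at least $1-2e^{-t^2/2}$. Take $t=\sqrt b/20$. With positive probability, all singular values of all the $W_p$ lie in $[0.63\sqrt b,1.52\sqrt b]$. Fix such a $W$, and rescale it so that they lie in $[1,3]$.

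Let $W_p^+$ be the pseudoinverse of $W_p$, and let $\Pi_p=\mathrm{Id}-W_pW_p^+$. For $z\in\mathbb R^m$ put $c_p(z)=W_p^+z_p$. With $\nu$ from (2.4), define
$$\Psi(z)=\sum_p\nu(\Pi_pz_p)+\frac1{M-1}\sum_{p<p'}\nu\big(c_p(z)-c_{p'}(z)\big),\qquad J(u)=\min_{Rz=u}\Psi(z).$$
Neither $\Psi(z)$ nor $Rz$ changes when a vector from the range of $W$ is added to $z$. We may therefore restrict $z$ to $\ker W^T$. So $J$ is an $\ell_1$ regularizer with $m-k$ unknowns.

*Subgradients.* Fix $i$, and number the blocks so that $i$ lies in block $1$. Choose subgradients $\xi'$ and $\xi''$ of $\nu$ at $\Pi_1(e_i)_1$ and at $c_1(e_i)$, respectively. Both have norm at most $1$. Thus $\xi=\Pi_1\xi'+(W_1^+)^T\xi''$ has norm at most $2$. We claim that $x\in\partial\Psi(e_i)$ whenever
$$W^Tx=0,\qquad x_1=\xi,\qquad\|x_p\|\le1/12\quad(p>1).\tag{4.5}$$

Put $\chi_p=W_p^Tx_p$. Then $\chi_1=\xi''$, $\sum_p\chi_p=0$, and $\|\chi_p\|\le1/4$ for $p>1$. Write $c_p=c_p(z)$. From $z_p=\Pi_pz_p+W_pc_p$ we obtain
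$$\begin{aligned}\langle x,z\rangle={}&\langle\xi',\Pi_1z_1\rangle+\sum_{p>1}\langle x_p,\Pi_pz_p\rangle\\&+\frac1{M-1}\Big(\sum_{p>1}\langle\xi'',c_1-c_p\rangle+\sum_{1<p<p'}\langle\chi_p-\chi_{p'},c_p-c_{p'}\rangle\Big).\end{aligned}$$
By (2.4) and the choice of $\xi',\xi''$, each term is at most the corresponding term of $\Psi(z)$. Equality holds at $z=e_i$. This proves the claim.

It follows that $y\in\tau\,\partial J(ha_i)$ for all $h>0$ whenever $x=R^Ty/\tau$ satisfies the last two conditions in (4.5). The first condition is automatic, because $RW=0$.

*The risk.* Let $y_0=R_1(R_1^TR_1)^{-1}\xi$. By (4.4), $\|y_0\|\le3$ and $\|R_p^Ty_0\|\le1/24$ for $p>1$. Let $g^\perp$ be the component of $g$ orthogonal to the range of $R_1$. By Gaussian concentration, the event
$$\mathcal A=\Big\{\max_p\|R_p^Tg^\perp\|\le5\sqrt b\Big\}$$
fails with probability at most $Me^{-b/2}\le m^{-2}$.

Put $\tau=120\sqrt b$ and $y=\tau y_0+\mathbf 1_{\mathcal A}\,g^\perp$. Then $R^Ty/\tau$ satisfies (4.5), and
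$$\mathbb E\|g-y\|^2\le2b+9\tau^2+\mathbb E\big[\|g\|^2\mathbf 1_{\mathcal A^c}\big]\le Cb.$$
We have $\hat u_{\sigma\tau}(ha_i+\sigma y)=ha_i$, and the map $\hat u_{\sigma\tau}$ is nonexpansive. Hence the risk is at most $Cb$.

For $J_R$, repeat the last step with blocks of size one, $\xi=1$ and $b=\lceil6\log m\rceil$. ∎

Theorems 4.1 and 4.2 prove (1.3). The two bounds have the same order when $k=O(\log n)$ and when $k\ge\varepsilon n$. In between they differ by at most a factor of order $\log(em/k)$, which we do not remove.

### 4.3. Image inpainting

Let the set $\Lambda$ of known pixels contain each pixel independently with probability $\beta$. We say that $J$ *recovers* $u$ if $u$ is the unique solution of
$$\min_wJ(w)\quad\text{subject to}\quad P_\Lambda w=P_\Lambda u.$$
For one and two frames, these are the models (4.16) and (4.18) of [3]. The regularizer is chosen before $\Lambda$ is drawn.

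**Theorem 4.3.** *With high probability the following statements hold.*

*(a) Let $J$ be any regularizer with $N$ unknowns, and let $h>0$. Among any $N+\lceil\varepsilon n\rceil$ atoms there is one such that, for all $\beta$,*
$$\mathbb P_\Lambda(J\text{ recovers }ha_i)\le C\beta\log^3n.$$

*(b) If $\beta\ge C\log n/n$, then with probability at least $1-1/n$ over $\Lambda$, the regularizer $J_R$ recovers $ha_i$ for all $i$ and all $h>0$.*

*Proof.* (a) Assume $\mathcal G_{d_1}$. By Lemma 2.1(b) and a union bound over $2^m$ sets, we may assume that the $n$ singular values of $R_I$ are at least $\eta$ whenever $|I|\ge(1+\varepsilon)n$. By (2.5), we may assume $\|a_i\|_\infty^2\le C\log n/n$ for all $i$. Only the case $\beta\le1/2$ needs proof.

Let $k=\lceil\varepsilon n\rceil$ and $|I|=N+k$. Let $a$ be an atom that maximizes $J(ha_i)$ over $i\in I$. The zero set of $J$ is the subspace $B(\ker\mathcal D)$. So if $J(ha)=0$, then $J$ vanishes identically, and recovery has probability $\beta^n$. Otherwise put $\tilde J(u)=J(hu)/J(ha)$. Then (3.1) holds for $\tilde J$ with $R'=R_I$.

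Let $Q$ be the matrix of the form $q$ in (3.3), with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. First,
$$\lambda_1\le2\|T\|^2/\eta^2\le16m/\eta^2.$$
Next, for integers $j$ with $\log(em)/\kappa\le j\le\varepsilon n/8$, apply Theorem 3.3 with $d=d_1$ and $\ell=\lfloor\kappa j/\log(em)\rfloor$. The minimax principle gives $\lambda_{3j+1}\le Cn\log n/j$. By monotonicity, these two bounds imply $\lambda_s\le Cn\log n/s$ for all $1\le s\le n$. Hence
$$\operatorname{tr}Q\le Cn\log^2n.$$

Consider $w=(P_\Lambda a-\beta a)/(1-\beta)$, which satisfies $P_\Lambda w=P_\Lambda a$. Its coordinates are independent and centered, with variances at most $2\beta\|a\|_\infty^2$. Therefore
$$\mathbb E_\Lambda\,q(w)\le2\beta\|a\|_\infty^2\operatorname{tr}Q\le C\beta\log^3n.$$
If $q(w)<3/4$, then $\tilde J(w)<1=\tilde J(a)$, and recovery fails. Markov's inequality proves (a).

(b) Fix $\Lambda$ with $|\Lambda|\ge C'\log n$, where $C'$ is large. Apply Lemma 2.1(a) with $P=P_\Lambda$ and $\delta=1/4$ on all coordinate planes. With probability at least $1-n^{-3}$, every vector $y_i=P_\Lambda a_i/\|P_\Lambda a_i\|^2$ then satisfies $|\langle y_i,a_j\rangle|\le1/3$ for $j\ne i$. If $P_\Lambda Rz=P_\Lambda a_i$, then
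$$1=\langle y_i,Rz\rangle\le z_i+\tfrac13\sum_{j\ne i}|z_j|.$$
So $\|z\|_1\le1$ forces $z=e_i$, which gives recovery.

By Chernoff's inequality, $|\Lambda|\ge C'\log n$ with probability at least $1-n^{-3}$. The joint failure probability over $R$ and $\Lambda$ is thus at most $2n^{-3}$. Fubini's theorem and Markov's inequality finish the proof. ∎

### 4.4. Cartoon-texture models and further layers

We first measure the distance between the regularizers themselves.

**Theorem 4.4.** *With high probability the following holds. If $J$ is a regularizer with $N\le m-\varepsilon n$ unknowns and $J_R\le J\le tJ_R$, then $t\ge c\sqrt n$.*

*Proof.* Assume $\mathcal G_{d_0}$ and $\|a_i\|\le2$ for all $i$. Apply Corollary 3.4 to $J/t$, with $R'=R$ and $k=m-N$. We obtain a subspace $X$ of dimension $s\ge cn$ such that $J_R\le t$ on the ball of radius $c$ in $X$. Hence $\operatorname{conv}\{\pm P_Xa_i\}$ contains the ball of radius $c/t$ in $X$.

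The absolutely convex hull of $m\ge2s$ vectors of norm at most $2$ in $\mathbb R^s$ has volume at most $\big(C\sqrt{\log(m/s)}/s\big)^s$; see [4] and [13, Fact 2.2]. The unit ball has volume at least $(c/\sqrt s)^s$. Comparing volumes gives $t\ge c\sqrt n$. ∎

By John's theorem, some Euclidean norm achieves $t=\sqrt n$, and it needs only $n$ unknowns. So the optimal factor has order $\sqrt n$ throughout the range $n\le N\le m-\varepsilon n$.

**Corollary 4.5.** *Fix $r\ge1$. Let $O_1,\dots,O_{r+1}$ be independent Haar distributed matrices in $SO(n)$. Let $J_*$ be the $(r+1)$-frame regularizer with $\mathcal D_s=O_s^T$ and $\mu_s=1$. With high probability, and with constants depending only on $r$, the following holds for every $r$-frame regularizer $J$.*

1. *For each $h\ge\sigma\sqrt n$, at least $n/2$ of the basis vectors $a$ satisfy $\operatorname{Risk}_\sigma(J,ha)\ge cn$. All of them satisfy $\operatorname{Risk}_\sigma(J_*,ha)\le C\log n$.*
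2. *If $\beta\le c/\log^3n$, at least $n/2$ of the basis vectors are each recovered by $J$ with probability at most $1/2$. If $\beta\ge C\log n/n$, then $J_*$ recovers all of them with probability at least $1-1/n$.*
3. *If $J_*\le J\le tJ_*$, then $t\ge c\sqrt n$.*

*Proof.* We have $J_*=J_R$ for $R=[O_1,\dots,O_{r+1}]$, and $J$ has $rn$ unknowns. Apply Theorems 4.1–4.4 with $\rho=r+1$ and $\varepsilon=1/2$, taking $k=\lceil n/2\rceil$ in Theorem 4.1. ∎

For $r=2$, the corollary gives images that three orthonormal bases restore well, and that the two-frame model of [3] cannot restore comparably with any choice of frames and weights. By duality, part 3 says that the intersection of $r+1$ randomly rotated cubes is at Banach–Mazur distance at least $c\sqrt n$ from every intersection of $r$ centered zonotopes.

For Haar frames and fixed $r\ge2$, the threshold lies exactly at redundancy $r$. If $m\le rn$, the atoms can almost surely be covered by $r$ bases $R_{I_s}$. Then (1.2), with $\mathcal D_s=R_{I_s}^{-1}$ and $\mu_s=1$, equals $J_R$. If $m\ge(r+\varepsilon)n$, the lower bounds of Theorems 4.1, 4.3 and 4.4 apply to every $r$-frame regularizer.

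These results concern exact minimizers and random frames of bounded redundancy. They make no claim about iterations stopped early, or about a particular structured dictionary such as framelets combined with local cosines.
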